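# The Memory Cost of Outliers in Online Inference for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many outliers an online procedure can withstand when it must report a confidence interval for a value function. The data are $n$ steps of a mixing trajectory with $d$ features and rewards having $q>2$ moments. An adversary who knows the past replaces $m$ observations, features included. For $d$ and $m$ up to $n/\mathrm{polylog}\,n$, we prove that the minimax error of one-pass procedures with $S\ge n$ bits of memory is, up to logarithmic factors,
$$\frac1{\sqrt n}+\Big(\frac mn\Big)^{1-1/q}+\frac dn\sqrt{\frac mS}.$$
The last term has no offline counterpart. When $d$ is close to $n$, it says that root-$n$ inference requires room for one feature vector per outlier. By contrast, nearly linear memory suffices both for robust point estimation and for inference from clean data. The lower bound holds for arbitrary procedures with private randomness, already in Gaussian linear regression. The upper bound comes from an estimator that removes the influence of outliers after they have left the stream. It has a Bahadur representation and yields intervals with the asymptotic variance of the uncontaminated problem.

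*Keywords:* online policy evaluation; robust inference; memory lower bounds; dependent samples; Bahadur representation.

## 1 Introduction

A policy is often evaluated from a trajectory that is too long to store and not entirely trustworthy. Rewards can be heavy-tailed, and some records can be wrong or manipulated. One still wants a confidence interval for the value of a state, computed as the data arrive.

Liu, Tu, Chen and Zhang (2023) formulated this problem for temporal-difference (TD) learning with linear features. Their outliers occur at unknown times and may depend on the history. Their online Newton method, ROPE, stores $d\times d$ matrices. It is asymptotically normal under six moments and $o(n^{1/4})$ corrupted rewards, and its Bahadur remainder is of order $d\log n/n$ without contamination.

Two remarks in that paper raise a basic question. The first is that an online method is at a disadvantage, because it cannot use later data to judge an early observation. The second is that inference, unlike estimation, generally calls for second-order information. Does working online really reduce the number of outliers that can be tolerated, and how much must be remembered to prevent this?

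We answer this question as follows.

- **A sharp trade-off.** With $S\ge n$ bits, root-$n$ inference is possible exactly up to
$$m\approx\min\big\{n^{(q-2)/(2q-2)},\ nS/d^2\big\}$$
outliers, ignoring logarithms. If $d=n/\mathrm{polylog}\,n$, a procedure with nearly linear memory tolerates only polylogarithmically many outliers. An offline procedure tolerates polynomially many.

- **An optimal procedure.** We give exact asymptotic coverage with $\tilde O(d+md^2/n)$ bits. In the range where root-$n$ inference is possible at all, this is at most $\tilde O(d^{3/2})$, so a full Hessian is never needed. The procedure allows corrupted features, any $q>2$, and $d$ nearly as large as $n$.

- **A lower bound for all procedures.** The adversary in our lower bound knows neither the procedure nor its state, and does not see the future. The clean data are independent and Gaussian.

The mechanism is simple. An observation affects the estimated value through its projection on an unknown direction $w^*$. When the observation arrives, $w^*$ is known only to accuracy $\sqrt{d/n}$. The adversary aligns its outliers with this estimation error. They look ordinary on arrival, and by the time later data could expose them, they have been forgotten.

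### 1.1 Related Works

Ramprasad et al. (2023) study online inference for TD learning without contamination. Maity and Mitra (2025) give finite-time bounds under contaminated rewards. Zhang et al. (2022) treat corrupted transitions offline. The term $(m/n)^{1-1/q}$ is classical in robust mean estimation; see Lugosi and Mendelson (2021).

Diakonikolas et al. (2022) estimate means and regression vectors robustly in nearly linear memory, using $\tilde O(d^2)$ samples under i.i.d. contamination. Memory lower bounds are known for high-precision regression (Sharan et al., 2019) and for clean mean estimation (Wu et al., 2026). Pensia et al. (2026) prove such bounds for moment-matching testing problems, including a form of robust mean testing with i.i.d. contamination. Our hard instance is closer in spirit to Canonne et al. (2023), who show offline that outliers correlated with the clean sample make mean testing harder. To our knowledge, no earlier result determines the memory needed for robust confidence intervals.

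Our estimator uses the familiar doubly robust correction (Kallus and Uehara, 2022), with the two nuisance parameters fitted on separate samples (Newey and Robins, 2018). Its filter adapts the dimension halving of Lai et al. (2016) to a stream, by way of the Widrow–Hoff energy inequality (Cesa-Bianchi et al., 1996). For related recent work on spectral methods in linear memory, see arXiv:2612.21107. Its sketch follows Indyk and Woodruff (2005) and Braverman and Ostrovsky (2013). The lower bound uses strong data processing, as in Braverman et al. (2016). Its new ingredient is a comparison law under which the data are independent of the positions of the outliers.

### 1.2 Paper Organization and Notations

Section 2 gives the model, Section 3 the estimator, Section 4 the confidence intervals, and Section 5 the lower bound. Section 6 concludes. Proofs are in the Appendix.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $[x]_\tau$ be $x$ clipped to $[-\tau,\tau]$, and put $\Lambda=\log n$. The notation $\tilde O$ hides an absolute power of $\Lambda$ and a factor depending only on the constants in the conditions below. Throughout, $n$ is sufficiently large.

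## 2 Online Robust Policy Evaluation with Bounded Memory

A fixed policy generates features $\phi_t\in\mathbb R^d$ and rewards $b_t$. For a discount factor $\gamma\in[0,1)$, put
$$X_t=\phi_t,\qquad Z_t=\phi_t-\gamma\phi_{t+1},\qquad H=\mathbb E[X_tZ_t^\top].$$
The TD fixed point is $\theta^*=H^{-1}\mathbb E[X_tb_t]$ (Tsitsiklis and Van Roy, 1997). The target is $\psi^*=v^\top\theta^*$ for a given unit vector $v$. When $v$ is the feature vector of a state, $\psi^*$ is the approximate value of that state. Define
$$w^*=H^{-\top}v,\qquad Y_t^*=w^{*\top}X_t\,(b_t-Z_t^\top\theta^*),\qquad \sigma_v^2=\sum_{j\in\mathbb Z}\mathbb E[Y_0^*Y_j^*].$$
This $\sigma_v^2$ is the asymptotic variance in Liu et al. (2023).

Fix $C_0\ge1$, $\rho\in(0,1)$ and $q>2$. Conditions 2–4 are required for every unit vector $u$.

**Condition 1.** The sequence $(\phi_t,b_t)$ is stationary and $\varphi$-mixing, with $\varphi(j)\le C_0\rho^j$.

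**Condition 2.** $\mathbb E\exp\{(u^\top\phi_t)^2/C_0\}\le2$.

**Condition 3.** $u^\top Hu\ge1/C_0$.

**Condition 4.** $\mathbb E[(1+|u^\top\phi_t|)^q|b_t|^q]\le C_0$.

Condition 2 allows $|\phi_t|\asymp\sqrt d$, a scale that Condition 3 forces when $d$ grows. The conditions imply that $\|H\|$, $|\theta^*|$, $|w^*|$ and $\mathbb E|Y_t^*|^q$ are bounded.

**Condition 5.** At time $t\le n$ the procedure receives $(\tilde\phi_t,\tilde b_t)$. This pair is chosen by an adversary who knows the model and the clean observations up to time $t$, but not the coins of the procedure. It differs from $(\phi_t,b_t)$ for at most $m$ values of $t$, where $m\ge1$.

We form $\tilde X_t,\tilde Z_t$ from the received features. At most $2m$ of the tuples $(\tilde X_t,\tilde Z_t,\tilde b_t)$ are corrupted.

An *$S$-bit procedure* keeps a state
$$M_t=F_t(M_{t-1},\tilde\phi_t,\tilde b_t,\omega)\in\{0,1\}^S$$
and reports a function of $(M_n,\omega)$. The maps $F_t$ are arbitrary measurable functions. The private random string $\omega$ is not charged to the memory.

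## 3 Online Estimation with a Delayed Correction

The estimator uses two devices, constructed in Appendix A.1.

The first is a *spectral filter* (Lemma 1). It accepts or rejects each vector on arrival, using $\tilde O(d)$ memory. With high probability it accepts every clean vector, and the second-moment sum of the accepted vectors has operator norm $\tilde O(n)$.

The second is a random *sketch* $\Pi$ with $\tilde O(k)$ rows and $n$ columns, together with a decoder $\mathrm{Dec}$ (Lemma 2). From $\Pi r$, the decoder estimates the sum of the exceptional entries of $r$. Because the sketch is linear, we can apply it to vectors now and choose a projection direction later.

Set
$$\tau=(n/m)^{1/q},\qquad \ell=\lceil\Lambda^2\rceil,\qquad K=\lceil\Lambda^3\rceil,\qquad N=\lfloor n/(3K\ell\Lambda)\rfloor .$$
The *sampled times* $\ell,2\ell,\dots,3KN\ell$ are split into $3K$ consecutive batches of size $N$. The filter is run on the vectors $(\tilde X_t,\tilde Z_t)\in\mathbb R^{2d}$ at these times and returns $\chi_t\in\{0,1\}$. Let $\mathcal T=\{(3KN+1)\ell,\dots,n-1\}$, so that $|\mathcal T|/n\to1$.

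**Algorithm 1.** The input is a sketch size $k\in\{1,\dots,n\}$.

1. Start from $w_0=0$. On each of the first $K$ batches, update
$$w_{i+1}=w_i+\frac1\Lambda\Big(v-\frac1N\sum_{t\in\text{batch}}\chi_t\tilde Z_t[\tilde X_t^\top w_i]_\Lambda\Big).\tag{1}$$

2. Start from $\theta_0=0$. On the next batches $\mathcal B_0,\dots,\mathcal B_{K-1}$, compute
$$x_t=\chi_t\tilde X_t\big([\tilde b_t]_\tau-[\tilde Z_t^\top\theta_j]_\Lambda\big),\qquad \theta_{j+1}=\theta_j+\frac1{\Lambda N}\sum_{t\in\mathcal B_j}x_t .$$
Store $V_j=\sum_{t\in\mathcal B_j}\Pi_tx_t^\top$, where $\Pi_t$ is column $t$ of $\Pi$.

3. Continue (1) on the last $K$ batches, and put $\hat\lambda_j=w_{2K-j}-w_{2K-j-1}$ for $0\le j<K$.

4. For $t\in\mathcal T$, compute $Y_t=[\tilde X_t^\top w_K]_\Lambda\big([\tilde b_t]_\tau-[\tilde Z_t^\top\theta_K]_\Lambda\big)$. Return
$$\hat\psi=v^\top\theta_K+\frac1{|\mathcal T|}\sum_{t\in\mathcal T}Y_t-\frac1N\,\mathrm{Dec}\Big(\sum_{j<K}V_j\hat\lambda_j\Big).$$

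The decoder uses the parameters
$$s=\lceil m\Lambda^{c_1}\rceil,\qquad \bar\tau=\tau+\Lambda,\qquad R=\Lambda^{c_1}(\sqrt d+\tau\sqrt m),\tag{2}$$
where $c_1$ is a sufficiently large absolute constant.

The first two terms of $\hat\psi$ form a doubly robust estimator. The vector $\hat\lambda_j$ estimates the sensitivity of its bias to batch $\mathcal B_j$. It is computed from data that the adversary had not seen when it corrupted that batch. The last term then subtracts the influence of those outliers.

### 3.1 Convergence Rate and Bahadur Representation

**Theorem 1.** Assume Conditions 1–5. There is a constant $C$, depending only on $q$, such that the following holds when $d+m\le n/\Lambda^C$. Algorithm 1 uses $\tilde O(kd)$ bits, and with probability $1-O(1/\Lambda)$,
$$|\theta_K-\theta^*|=\tilde O\Big(\sqrt{d/n}+(m/n)^{1/2-1/q}\Big),\tag{3}$$
$$\hat\psi-\psi^*=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}Y_t^*+\tilde O\Big(\frac{\sqrt d}n+\Big(\frac mn\Big)^{1-1/q}+\frac1n\sqrt{\frac{md}k}\Big).\tag{4}$$

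The total running time is $\tilde O(nd)$. The term $\sqrt d/n$, in place of the $d/n$ of ROPE, is what permits $d\gg\sqrt n$.

## 4 Estimation of the Long-Run Variance and Online Statistical Inference

Cut $\mathcal T$ into $n'=\lfloor|\mathcal T|/\ell\rfloor$ consecutive blocks $\mathcal T_i$ of length $\ell$, and put
$$\hat\sigma^2=\frac1{n'\ell}\sum_{i\le n'}\Big(\sum_{t\in\mathcal T_i}Y_t\Big)^2 .$$
This requires two running sums.

**Theorem 2.** Assume Conditions 1–5 and $\sigma_v\ge1/C_0$. The model, $d$ and $m$ may vary with $n$. Suppose that, for a sufficiently large $C=C(q)$,
$$d\le n/\Lambda^C,\qquad m\le n^{(q-2)/(2q-2)}/\Lambda^C,\qquad k=\lceil\Lambda^Cmd/n\rceil .$$
Then $\hat\sigma/\sigma_v\to1$ in probability, and $\sqrt n(\hat\psi-\psi^*)/\sigma_v$ converges in distribution to $\mathcal N(0,1)$. Hence the interval $\hat\psi\pm z_{1-\xi/2}\,\hat\sigma/\sqrt n$ has asymptotic coverage $1-\xi$. It is computed with $\tilde O(d+md^2/n)$ bits.

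**Remark 1.** The sketch dominates the memory only when $m>n/d$. In that part of the range of Theorem 2, the bound (3) is $\tilde O(\sqrt{d/n})$, the rate for clean data. Computing $\theta_K$ needs no sketch. The additional memory is therefore a cost of inference alone.

## 5 A Matching Lower Bound

For $\mu\in\mathbb R^{d-1}$, let $\mathcal G(\mu)$ be the model with i.i.d. observations
$$\phi_t=(b_t+\nu_t,\ \nu_t\mu+g_t),$$
where $b_t,\nu_t\in\mathbb R$ and $g_t\in\mathbb R^{d-1}$ are independent standard normal. Here $H=I+(1,\mu)(1,\mu)^\top$, whose eigenvalues lie in $[1,3]$ when $|\mu|\le1$. The value function is exactly linear for every $\gamma$, and $\theta^*$ is the coefficient vector of a well-specified Gaussian regression. For $v=e_1$,
$$\psi^*=\frac{1+|\mu|^2}{2+|\mu|^2}.\tag{5}$$

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $d\le n$, $m\le n/2$ and $md\ge C(n+S)$. For every $S$-bit procedure there are $|\mu|\le1$ and an adversary satisfying Condition 5 such that, under $\mathcal G(\mu)$,
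$$\mathbb P\Big(|\hat\psi-\psi^*|\ge\frac c{\log n}\cdot\frac dn\sqrt{\frac m{n+S}}\Big)\ge\frac13 .$$

Applied to the midpoint of an interval, this bounds the length of any uniformly valid 95% confidence interval from below.

Let $\mathcal E(n,d,m,S)$ be the infimum of the errors that an $S$-bit procedure can guarantee with probability $3/4$, for $v=e_1$, uniformly under Conditions 1–5. Take $C_0$ large enough, depending on $q$, that the conditions cover $\mathcal G(\mu)$ for $|\mu|\le1$ and the two elementary models in the proof of the next result.

**Corollary 4.** If $S\ge n$ and $d+m\le n/\Lambda^C$ for a sufficiently large $C=C(q)$, then, up to powers of $\log n$,
$$\mathcal E(n,d,m,S)\asymp\frac1{\sqrt n}+\Big(\frac mn\Big)^{1-1/q}+\frac dn\sqrt{\frac mS}.$$

Theorem 3 rests on a statement about the norm of a Gaussian mean.

**Proposition 5.** Let $d\le n$ and $1\le m\le n/2$. Put
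$$L=\lceil n/m\rceil,\qquad \kappa^2=\frac{10^{-4}\,n}{L(n+S)}.$$
In two experiments, a mean $\mu\in\mathbb R^d$ is drawn, followed by $n$ independent vectors from $\mathcal N(\mu,I)$.

- In Experiment 0, $\mu\sim\mathcal N(0,I/n)$ and no vector is altered.
- In Experiment 1, $\mu\sim\mathcal N(0,(1+\kappa)I/n)$ and at most $m$ vectors are replaced.

There is a replacement rule for which the output laws of every $S$-bit procedure in the two experiments are within total variation distance $0.1$. The rule uses only $\mu$, its own coins, and the sum of the vectors already delivered.

## 6 Concluding Remarks

Outliers impose a cost on online inference that they do not impose offline. For $m\gtrsim n^2/d^2$, removing this cost takes $md^2/n$ bits, up to logarithms.

Several questions remain. For $d\ll S\ll n$, the memory terms in our two bounds differ by a factor $\sqrt{n/S}$. This gap is only logarithmic when $d=n/\mathrm{polylog}\,n$. The estimator needs $n$, $q$ and an upper bound on $m$, and its analysis uses sub-Gaussian features and secret coins. We have not optimized the logarithmic factors, and we make no claim about performance at moderate sample sizes.

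## Appendix

### A.1 Technical Lemmas

**The filter.** The input is a sequence of at most $n$ vectors $u_t\in\mathbb R^D$, where $2\le D\le2n$. Put
$$p=\lceil\log_2D\rceil,\qquad h_j=2^{-j}D,\qquad \eta=1/(32\Lambda^2n).$$
Draw independent $D\times\ell$ matrices $G_0,\dots,G_p$ with independent uniform entries $\pm\ell^{-1/2}$. Let $W_t^{(0)}=I$ for all $t$, and $W_1^{(j)}=0$ for $1\le j\le p$. Write $y_t^{(j)}=W_t^{(j)\top}u_t$. Let $\chi_t^{(j)}$ be the indicator that $|G_i^\top y_t^{(i)}|\le2\Lambda\sqrt{h_i}$ for all $i\le j$. Update
$$W_{t+1}^{(j)}=W_t^{(j)}+\eta\,\chi_t^{(j-1)}u_t\big(y_t^{(j-1)}-y_t^{(j)}\big)^\top,\qquad 1\le j\le p,$$
and output $\chi_t=\chi_t^{(p)}$. Only the products $W_t^{(i)}G_j$ with $i\le j$ are stored. They obey the same recursion and occupy $\tilde O(D)$ numbers.

**Lemma 1.** Suppose the input is independent of $G_0,\dots,G_p$. With probability at least $1-1/n$:

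(i) $\chi_t=1$ whenever $|W_t^{(j)\top}u_t|\le\Lambda\|W_t^{(j)}\|_F$ for all $j$;

(ii) $\big\|\sum_t\chi_tu_tu_t^\top\big\|\le96\,p\Lambda^2n$.

*Proof.* By induction on $j$, the vectors $y_t^{(j)}$ depend only on the input and on $G_0,\dots,G_{j-1}$. For fixed $y$, we have $\frac23|y|\le|G_j^\top y|\le\frac43|y|$ except with probability $2e^{-c\ell}$ (Achlioptas, 2003). We may therefore assume this for all $y=y_t^{(j)}$. Then $\chi_t^{(j)}=1$ implies $|y_t^{(j)}|^2\le16\Lambda^2h_j$. In particular, $\eta|u_t|^2\le1$ whenever an update occurs.

If $\eta|u|^2\le1$, expanding the square gives, for all $z\in\mathbb R^D$ and $a\in\mathbb R$,
$$|z+\eta u(a-u^\top z)|^2\le|z|^2+\eta\{a^2-(u^\top z)^2\}.\tag{6}$$
Apply (6) to each column of $W^{(j)}$ and sum over columns and times. This gives $\|W_t^{(j)}\|_F^2\le16\eta n\Lambda^2h_{j-1}=h_j$. Also $\|W_t^{(0)}\|_F^2=h_0$. Part (i) follows.

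Fix a unit vector $x$ and let $\epsilon_t^{(j)}=u_t^\top(W_t^{(j)}x-x)$. Apply (6) with $z=W_t^{(j)}x-x$ and $a=\epsilon_t^{(j-1)}$. Initially $|z|=1$, so
$$\sum_t\chi_t^{(j)}(\epsilon_t^{(j)})^2\le\sum_t\chi_t^{(j-1)}(\epsilon_t^{(j)})^2\le\sum_t\chi_t^{(j-1)}(\epsilon_t^{(j-1)})^2+\frac1\eta .$$
Since $\epsilon_t^{(0)}=0$, we obtain $\sum_t\chi_t(\epsilon_t^{(p)})^2\le p/\eta$. Finally, $u_t^\top x=y_t^{(p)\top}x-\epsilon_t^{(p)}$ and $h_p\le1$. Hence $\sum_t\chi_t(u_t^\top x)^2\le32\Lambda^2n+2p/\eta$, which proves (ii). ∎

**Lemma 2.** Let $1\le k,s\le n$ and $\bar\tau,R>0$. There are a random matrix $\Pi$ and a decoder with the following properties. The matrix has $\tilde O(k)$ rows, has $\tilde O(1)$ nonzero entries per column, and is described by $\tilde O(1)$ bits. Fix $r\in\mathbb R^n$ and a set $E$ with
$$|E|\le s,\qquad \max_{t\notin E}|r_t|\le\bar\tau,\qquad \sum_{t\notin E}r_t^2\le R^2 .$$
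Then, with probability $1-O(1/\Lambda)$,
$$\mathrm{Dec}(\Pi r)=\sum_{t\in E}r_t+\tilde O\big(s\bar\tau+R\sqrt{s/k}\big).$$

*Proof.* We use CountSketch (Charikar et al., 2004). With parameter $k'$, it has $O(k'\Lambda)$ rows and is built from $O(\Lambda)$ pairwise independent hash functions. With probability $1-1/n$, it recovers every coordinate of a fixed vector within $\frac12|r_{\rm tail}|/\sqrt{k'}$. Here $r_{\rm tail}$ omits the $k'$ largest coordinates.

Let $j_0$ and $J$ be the least nonnegative integers with $2^{j_0}\ge s/k$ and $2^J\ge s\Lambda$. Let $I_0=\{1,\dots,n\}$. Obtain $I_{j+1}$ from $I_j$ by retaining elements according to fresh, pairwise independent fair bits.

The matrix $\Pi$ records $\sum_tr_t$ and $\sum_{I_{j_0}}r_t$. For each $j_0\le j\le J$, it also records an independent CountSketch of $r$ restricted to $I_j$, with $k'=\lceil k\Lambda^2\rceil$.

Put $\delta_j=R(2^jk)^{-1/2}$. For $t\in I_j$, let $\hat r_t^{(j)}$ be the recovered coordinate if its absolute value exceeds $\bar\tau+\delta_j$, and zero otherwise. Define
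$$\mathrm{Dec}(\Pi r)=\sum_tr_t-2^{j_0}\sum_{I_{j_0}}\big(r_t-\hat r_t^{(j_0)}\big)+\sum_{j=j_0+1}^J2^j\sum_{I_j}\big(\hat r_t^{(j)}-\hat r_t^{(j-1)}\big).$$
This is evaluated by scanning over $t$, with $\tilde O(1)$ additional memory.

By Markov's inequality, with probability $1-O(1/\Lambda)$ we have $E\cap I_J=\emptyset$ and, for all $j_0\le j\le J$,
$$|E\cap I_j|\le2^{-j}s\Lambda^2\le k',\qquad \sum_{I_j\setminus E}r_t^2\le2^{-j}R^2\Lambda^2 .$$
The recovery error at level $j$ is then at most $\delta_j/2$. So on $I_j$, the vector $\Delta_t^{(j)}=r_t\mathbf 1\{t\in E\}-\hat r_t^{(j)}$ is supported in $E$ and bounded by $\bar\tau+2\delta_j$. In particular $\Delta^{(J)}=0$. Rearranging gives
$$\mathrm{Dec}(\Pi r)-\sum_Er_t=\Big(\sum_{E^c}r_t-2^{j_0}\sum_{I_{j_0}\setminus E}r_t\Big)+\sum_{j=j_0}^{J-1}2^j\Big(2\sum_{I_{j+1}}\Delta_t^{(j)}-\sum_{I_j}\Delta_t^{(j)}\Big).$$

The first bracket is centered, with variance at most $(2^{j_0}-1)R^2\le2R^2s/k$. Given $I_j$ and its CountSketch, the $j$th summand is a sum with pairwise independent signs. When the level-$j$ bounds hold, its conditional variance is at most
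$$2^js\Lambda^2(\bar\tau+2\delta_j)^2=\tilde O(s^2\bar\tau^2+R^2s/k).$$
Chebyshev's inequality and a union bound over $j$ finish the proof. ∎

**Lemma 3.** Write $I(\cdot\,;\cdot)$ for mutual information.

(i) Let $(y_i,z_i)$ be independent bivariate normal pairs with common correlation $\varrho$. If $M-y-z$ is a Markov chain, then $I(M;z)\le\varrho^2I(M;y)$.

(ii) Let $G$ be a standard normal vector. If $P_i$ are orthogonal projections and $c_i\ge0$ satisfy $\sum_ic_iP_i\preceq I$, then $\sum_ic_iI(M;P_iG)\le I(M;G)$.

Both facts are standard. Part (i) is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup, applied conditionally on $M$ (Bakry et al., 2014, Chapter 5). Part (ii) is the entropy form of the geometric Brascamp–Lieb inequality; see Carlen and Cordero-Erausquin (2009). For projections of any rank, it follows by integrating a Fisher information bound along the same semigroup: if $f$ is a density relative to the Gaussian, its $P_i$-marginal has relative Fisher information at most $\mathbb E_f|P_i\nabla\log f|^2$.

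### A.2 Proof of Results in Section 3

*Proof of Theorem 1.* All bounds below hold jointly with probability $1-O(1/\Lambda)$. We use the inequalities of Markov and Chebyshev with enough logarithmic slack for a union bound over the $3K$ batches.

Apply the coupling lemma of Berbee (1979) successively to each clean sampled tuple, and then to the whole clean block indexed by $\mathcal T$. Each is replaced by a copy that is independent of the history through the preceding sampled tuple. The copies all equal the originals except with probability $nC_0\rho^{\ell-1}$. By Condition 5, that history includes everything the adversary has done so far. We use these copies in all concentration bounds.

Let $Q$ be the set of corrupted sampled times, so that $|Q|\le2m$.

*Step 1: the iterates.* Let $W$ be a fixed matrix. Condition 2 and Jensen's inequality in the singular basis of $W$ give
$$\mathbb P\big(|W^\top(X_t,Z_t)|>\Lambda\|W\|_F\big)\le2e^{-c\Lambda^2}.$$
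By Lemma 1(i), every uncorrupted sampled tuple is accepted. The same is true in a hypothetical run of the filter on the clean tuples. Lemma 1(ii), applied to both runs, shows that for all $x$,
$$\sum_{t\text{ sampled}}\Big\{\chi_t(x^\top\tilde X_t)^2+\chi_t(x^\top\tilde Z_t)^2+(x^\top X_t)^2+(x^\top Z_t)^2\Big\}=\tilde O(n|x|^2).\tag{7}$$

Put $A=I-H/\Lambda$ and $\theta_\tau=H^{-1}\mathbb E[X_t[b_t]_\tau]$. Conditions 2–4 give $\|A\|\le1-c/\Lambda$ and $|\theta_\tau-\theta^*|=O(\tau^{1-q})$.

Suppose a batch starts from an iterate of bounded norm. Then clipping at $\Lambda$ is inactive on its clean tuples, and
$$w_{i+1}-w^*=A^\top(w_i-w^*)+\frac{\zeta_i'+o_i'}\Lambda,\qquad \theta_{j+1}-\theta_\tau=A(\theta_j-\theta_\tau)+\frac{\zeta_j+o_j}\Lambda .\tag{8}$$
Here $\zeta_j$ is the centered batch average of $X_te_t$, where $e_t=[b_t]_\tau-Z_t^\top\theta_j$, and
$$o_j=\frac1N\sum_{t\in Q\cap\mathcal B_j}(x_t-X_te_t).$$
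The terms $\zeta_i'$ and $o_i'$ are defined in the same way from $-Z_tX_t^\top w_i$.

Second moments give $|\zeta_j|+|\zeta_i'|=\tilde O(\sqrt{d/n})$. By (7) and the Cauchy–Schwarz inequality,
$$|o_i'|=\tilde O(\sqrt{m/n}),\qquad |o_j|=\tilde O(\tau\sqrt{m/n}).$$
For large $C$ these errors tend to zero, so by induction all iterates stay bounded. Put $\varepsilon=\sqrt{(d+m)/n}$. Since $\|A^K\|\le e^{-c\Lambda^2}$, the recursions (8) yield $|w_K-w^*|=\tilde O(\varepsilon)$ and (3).

*Step 2: the bias of the doubly robust estimator.* For $t\in\mathcal T$, let
$$Y_t^\circ=w_K^\top X_t([b_t]_\tau-Z_t^\top\theta_K).$$
Its conditional mean given the iterates is $\bar Y=w_K^\top H(\theta_\tau-\theta_K)$. Put
$$v'=v-H^\top w_K,\qquad \lambda_j=\Lambda^{-1}(A^\top)^{K-1-j}v'.$$
By (8),
$$v^\top\theta_K+\bar Y-v^\top\theta_\tau=v'^\top(\theta_K-\theta_\tau)=\sum_{j<K}\lambda_j^\top(\zeta_j+o_j)+O(e^{-c\Lambda^2}).\tag{9}$$

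The vectors $\lambda_j$ have norm $\tilde O(\varepsilon)$ and are determined before stage 2 of the algorithm. Hence $\lambda_j^\top\zeta_j=\tilde O(\varepsilon/\sqrt n)$, and $\lambda_j^\top X_t=\tilde O(\varepsilon)$ for all $t\in\mathcal B_j$. Writing $U_j=\sum_{t\in Q\cap\mathcal B_j}x_t$, we obtain
$$\lambda_j^\top o_j=\frac{\lambda_j^\top U_j}N+\tilde O\Big(\frac{\tau m}n\Big),\qquad |U_j|=\tilde O(\tau\sqrt{mn}).\tag{10}$$

*Step 3: the correction.* Without its error terms, the first recursion in (8), started from $w_K$, would give $\hat\lambda_j=\lambda_j$. By linearity,
$$\hat\lambda_j=\lambda_j+f_j+g_j,\qquad f_j=\sum_{i=K}^{2K-1}P_{ji}\zeta_i',\qquad g_j=\sum_{i=K}^{2K-1}P_{ji}o_i',$$
for deterministic matrices with $\|P_{ji}\|\le1$. Thus $|g_j|=\tilde O(\sqrt{m/n})$.

Conditionally on the past, each projection of $\zeta_i'$ is an average of independent centered sub-exponential variables. Bernstein's inequality gives $f_j^\top u=\tilde O(|u|/\sqrt n)$ simultaneously for any $2n$ vectors $u$ determined before stage 3. Because the adversary cannot anticipate, this applies to the vectors $U_j$. It also applies to the clean $X_t$ of stage 2, which have norm $\tilde O(\sqrt d)$.

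Define $r_t=\hat\lambda_j^\top x_t$ for $t\in\mathcal B_j$, and $r_t=0$ at all other times. Then $\sum_jV_j\hat\lambda_j=\Pi r$, and $r$ is independent of $\Pi$. Since $(f_j+g_j)^\top U_j=\tilde O(\tau m)$, equation (10) gives
$$\sum_j\lambda_j^\top o_j=\frac1N\sum_{t\in Q}r_t+\tilde O(\tau m/n).\tag{11}$$

For $t\in\mathcal B_j\setminus Q$, we have $r_t=e_t(\alpha_t+\beta_t)$, where $\alpha_t=(\lambda_j+f_j)^\top X_t$ and $\beta_t=g_j^\top X_t$. Over these times,
$$|e_t|\le\bar\tau,\qquad \sum_te_t^2=\tilde O(n),\qquad |\alpha_t|=\tilde O(\varepsilon)\le\tfrac12,\qquad \sum_t\beta_t^2=\tilde O(m).$$
The last bound follows from (7). Let $E$ consist of $Q$ and the times with $|\beta_t|>1/2$. Then
$$|E|=\tilde O(m),\qquad \sum_{E\setminus Q}|r_t|\le4\bar\tau\sum_t\beta_t^2=\tilde O(\tau m),$$
$$\max_{t\notin E}|r_t|\le\bar\tau,\qquad \sum_{t\notin E}r_t^2=\tilde O(d+\tau^2m).$$
So Lemma 2 applies with the parameters (2), and
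$$\mathrm{Dec}(\Pi r)=\sum_{t\in Q}r_t+\tilde O\big(\tau m+\sqrt{md/k}\big).\tag{12}$$

*Step 4: the leading term.* On $\mathcal T$, both $|Y_t|$ and $|Y_t^\circ|$ are at most $\Lambda\bar\tau$, and the two sequences differ at no more than $2m$ times. Given the iterates, Conditions 2 and 4 imply
$$\|Y_t^\circ-Y_t^*\|_{L^2}=O\big(|w_K-w^*|+|\theta_K-\theta^*|+\tau^{1-q/2}\big)=\tilde O\big(\sqrt{d/n}+\tau\sqrt{m/n}\big).\tag{13}$$
For variables separated by $j$ steps, $|\mathrm{Cov}(U,U')|\le2\sqrt{\varphi(j)}\,\|U\|_{L^2}\|U'\|_{L^2}$ (Ibragimov, 1962). Therefore
$$\frac1{|\mathcal T|}\sum_{\mathcal T}Y_t=\bar Y+\frac1{|\mathcal T|}\sum_{\mathcal T}Y_t^*+\tilde O\Big(\frac{\sqrt d+\tau m}n\Big).$$
Combine this with (9), (11) and (12). Since $\tau^{1-q}=\tau m/n=(m/n)^{1-1/q}$, we obtain (4).

*Step 5: precision.* The algorithm stores $\tilde O(kd)$ numbers, each of size $n^{O(1)}$ on the event above. Round them to precision $2^{-\Lambda^3}$.

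Each filter level multiplies its previous state by a contraction. Given the accept and reject decisions, rounding errors therefore grow by a factor of at most $n^{O(p)}$. The slack in the tests of Lemma 1 absorbs them, and test $j$ still depends only on the input and $G_0,\dots,G_j$. Errors in the iterates add negligible terms to (8). A CountSketch estimate is a median of signed entries, so its rounding error fits in the margin $\delta_j/2$ of Lemma 2. Hence $\tilde O(kd)$ bits suffice. ∎

### A.3 Proof of Results in Section 4

*Proof of Theorem 2.* Under the hypotheses, the remainder in (4) is $o(n^{-1/2})$. The variables $Y_t^*$ are centered and have bounded $q$th moments. By the covariance inequality, a sum of $j$ consecutive terms has variance $j\sigma_v^2+O(1)$. Lindeberg's condition therefore holds. For triangular arrays whose $\varphi$-mixing coefficients tend to zero uniformly, it implies the central limit theorem (Utev, 1990).

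The statistic $\hat\sigma$ is a seminorm of $(Y_t)$, bounded by $(2\ell\sum_{\mathcal T}Y_t^2/|\mathcal T|)^{1/2}$. By Step 4 above, replacing $Y_t$ with $Y_t^*$ changes it by $\tilde O(\sqrt{d/n}+\tau\sqrt{m/n})=o(1)$.

The variables $\ell^{-1}(\sum_{\mathcal T_i}Y_t^*)^2$ have mean $\sigma_v^2+O(1/\ell)$ and moment of order $q/2$ at most $O(\ell^{q/2})$. Truncating them at $n^{1/4}$ changes their average by $o(1)$ in $L^1$. The truncated average has variance $O(\ell n^{-1/2})$. Hence $\hat\sigma^2-\sigma_v^2\to0$ in probability. ∎

### A.4 Proof of Results in Section 5

*Proof of Proposition 5.* The replacement rule will not depend on the procedure, so we may fix $\omega$. Write $x_t$ for the delivered vectors and $T_t=\sum_{i\le t}x_i$. Variances and covariances are per coordinate. Note that $2\le L\le n$ and $\kappa^2L\le10^{-4}$.

*Step 1: the outlier times.* Cut the positive integers into consecutive blocks of length $L$, and choose one time uniformly and independently in each block. Let $Q$ be the set of chosen times up to $n$, so that $|Q|\le m$. Put $a_t=1-L\mathbf 1\{t\in Q\}$.

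On a full block, $a$ has sum zero, mean zero, and second moment $LI-\mathbf 1\mathbf 1^\top$. Given $t\in Q$, the earlier entries in the block of $t$ all equal one. Consequently
$$|a|^2\le2nL,\qquad \Big|\sum_{i<t}a_i\Big|\le L,\qquad \mathbb E[aa^\top]\preceq LI,\qquad \mathbb E[a_{<t}a_{<t}^\top\mid t\in Q]\preceq LI.\tag{14}$$

*Step 2: a comparison law.* We define a law $\tilde{\mathbb P}$ of $(a,x_1,\dots,x_n,\mu)$. The data are independent of $a$ and distributed as in Experiment 0. Thus each coordinate sequence is $\mathcal N(0,\Sigma)$, with $\Sigma=I+\mathbf 1\mathbf 1^\top/n$. Given $a$, let $\mu$ be centered and jointly Gaussian with the data, independently across coordinates, with
$$\mathrm{Var}(\mu)=\frac{1+\kappa}n,\qquad \mathrm{Cov}(\mu,x_t)=\frac{1+\kappa a_t}n .$$
This law exists. Since $\mathbf 1^\top\Sigma^{-1}\mathbf 1=n/2$, the variance of $\mu$ explained by the data is at most $n^{-2}(\sqrt{n/2}+\kappa|a|)^2\le3/(4n)$. Hence
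$$\mathrm{Var}(\mu\mid a,x_1,\dots,x_n)\ge\frac1{4n}.\tag{15}$$

In Experiment 1, the adversary draws $a$ in advance. At each $t\in Q$, it delivers a draw from $\tilde{\mathbb P}(x_t\in\cdot\mid a,\mu,T_{t-1})$.

*Step 3: a chain rule.* Let $\Xi_t=(a,\mu,T_t,M_t)$. It is a function of $(\Xi_{t-1},x_t)$, and $\Xi_0$ has the same law under $\tilde{\mathbb P}$ and in Experiment 1. In Experiment 1, the law of $x_t$ given $\Xi_{t-1}$ is the adversary's kernel if $t\in Q$, and $\mathcal N(\mu,I)$ otherwise. Under $\tilde{\mathbb P}$, the state $M_n$ has its law from Experiment 0.

Apply the chain rule and data processing to $\Xi_1,\dots,\Xi_n$ in turn. With $\mathbb P^0,\mathbb P^1$ denoting the two experiments,
$$\mathrm{KL}\big(\mathbb P^0_{M_n}\,\|\,\mathbb P^1_{M_n}\big)\le\sum_{t\le n}(D_t+D_t'),\tag{16}$$
where, with all quantities computed under $\tilde{\mathbb P}$,
$$D_t=I(x_t;M_{t-1}\mid a,\mu,T_{t-1}),$$
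$$D_t'=\mathbb E\Big[\mathbf 1\{t\notin Q\}\,\mathrm{KL}\big(\tilde{\mathbb P}_{x_t\mid a,\mu,T_{t-1}}\,\|\,\mathcal N(\mu,I)\big)\Big].$$
We now work under $\tilde{\mathbb P}$, and write $T=T_{t-1}$ and $M=M_{t-1}$.

*Step 4: the term $D_t'$.* Fix $a$ with $t\notin Q$, and let $e=x_t-\mu$. Then
$$\mathrm{Cov}(e,\mu)=0,\qquad \mathrm{Var}(e)=1-\frac\kappa n,\qquad \mathrm{Cov}(e,T)=-\frac\kappa n\sum_{i<t}a_i .$$
By (15),
$$\mathrm{Var}(T\mid\mu)=\mathrm{Var}(T)\,\frac{\mathrm{Var}(\mu\mid T)}{\mathrm{Var}(\mu)}\ge\frac{t-1}8 .$$
Let $u$ be the variance of $e$ explained by $(\mu,T)$. It is zero for $t=1$, and otherwise
$$u\le\frac{8\kappa^2}{n^2(t-1)}\Big(\sum_{i<t}a_i\Big)^2 .$$
By (14), this bound is always less than $1/4$, and its mean is at most $8\kappa^2L/n^2$. The divergence, averaged over $(\mu,T)$, equals
$$\frac d2\Big\{-\frac\kappa n-\log\Big(1-\frac\kappa n-u\Big)\Big\}\le d\Big(u+\frac{\kappa^2}{n^2}\Big).$$
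Therefore $D_t'\le9\kappa^2Ld/n^2$.

*Step 5: the term $D_t$.* Clearly $D_1=0$, so let $t\ge2$. Let $G$ be the matrix with rows $x_i-T/(t-1)$, $i<t$. It is standard normal on the subspace of matrices with zero column sums, and it is independent of $(a,T,x_t)$. The state $M$ is a function of $(T,G)$.

Fix $a$, and let $a^\perp$ be the projection of $a_{<t}$ onto $\mathbf 1^\perp$. If $a^\perp=0$, then $G$ is independent of $(\mu,T,x_t)$ and this $a$ contributes nothing. Otherwise put $y=G^\top a^\perp/|a^\perp|$. Let $z$ be the standardization of $x_t-T/(n+t-1)$. This is the residual of $x_t$ given $T$, and its variance is at least one.

Regressing $\mu$ on $(T,z,G)$ gives
$$\mu=\beta_TT+\beta_zz+\beta_yy+\beta_gg,$$
with $g$ an independent standard normal vector. The prescribed covariances, (14) and (15) give
$$|\beta_z|\le\frac{2+\kappa|a_t|}n,\qquad \beta_y=\frac{\kappa|a^\perp|}n,\qquad \beta_g^2\ge\frac1{4n}.$$
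Given $(\mu,T)$, the coordinates of $(y,z)$ are independent normal pairs with squared correlation
$$\varrho^2=\frac{\beta_y^2\beta_z^2}{(\beta_y^2+\beta_g^2)(\beta_z^2+\beta_g^2)}\le\frac{16\kappa^2}{n^2}(2+\kappa|a_t|)^2|a^\perp|^2 .$$

The component of $G$ orthogonal to $y$ is independent of $(T,y,z,\mu)$. Hence $M-y-z$ is a Markov chain given $(\mu,T)$, and $M-y-\mu$ is one given $T$. By Lemma 3(i), for this fixed $a$,
$$I(x_t;M\mid\mu,T)\le\varrho^2I(y;M\mid\mu,T)\le\varrho^2I(y;M\mid T).$$

It remains to average over $a$. Separating the cases $t\notin Q$ and $t\in Q$ and using (14),
$$\mathbb E\big[(2+\kappa|a_t|)^2a^\perp a^{\perp\top}\big]\preceq\{9L+(2+\kappa L)^2\}I\preceq14LI .$$
Under $\tilde{\mathbb P}$, the joint law of $(T,G,M)$ does not depend on $a$. We may therefore apply Lemma 3(ii), conditionally on $T$, to the projections $(a^\perp a^{\perp\top}/|a^\perp|^2)\otimes I_d$. Since $I(G;M\mid T)\le S\log2$,
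$$D_t\le\frac{16\kappa^2}{n^2}\cdot14L\cdot S\log2\le\frac{156\,\kappa^2LS}{n^2}.$$

The right side of (16) is thus at most $\kappa^2L(156S+9d)/n\le0.0156$. Pinsker's inequality completes the proof. ∎

*Proof of Theorem 3.* Apply Proposition 5 in dimension $d'=d-1$, and put $B=2\sqrt\Lambda$. Convert each delivered vector $x_t$ into an observation as follows. Draw independent standard normal $b_t,\nu_t,g_t$, put $\bar\nu_t=[\nu_t/B]_1$, and set
$$\phi_t=\Big(b_t+\nu_t,\ \bar\nu_tx_t+\sqrt{1-\bar\nu_t^2}\,g_t\Big).$$
The additional variables can be included in $\omega$, so the conversion uses no memory.

Outside the event $\max_t|\nu_t|>B$, which has probability at most $2/n$, clean vectors become a trajectory of $\mathcal G(\mu/B)$. The converted adversary satisfies Condition 5. At an uncorrupted time, it draws $x_t$ from its conditional law given the clean observation, in order to maintain $T_t$.

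We have $\kappa^2\ge10^{-4}m/(2(n+S))$, so $d'\kappa^2$ is large when $C$ is large. By Chebyshev's inequality, each of the following has probability at least $0.99$:

- $n|\mu|^2/d'\le1+\kappa/8$ in Experiment 0;
- $1+3\kappa/4\le n|\mu|^2/d'\le2$ in Experiment 1.

On these events $|\mu/B|\le1$. By (5), the two ranges of $\psi^*$ are separated by at least $\kappa d'/(16nB^2)$.

Thresholding $\hat\psi$ at the midpoint of this gap gives a test between the experiments. By Proposition 5, its two error probabilities sum to at least $0.9$. So in one of the experiments, with probability at least $0.4$, we have $|\mu/B|\le1$ and an estimation error of at least half the gap. Some fixed $\mu$ then has the stated property. ∎

*Proof of Corollary 4.* For the upper bound, use Theorem 1 with the largest $k\le n$ that fits in $S$ bits. The leading term in (4) has variance $O(1/n)$.

For the lower bound, Theorem 3 gives the third term when $md\ge C(n+S)$. Otherwise that term is $O(n^{-1/2})$.

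The first two terms follow from the usual two-point arguments. Take i.i.d. features $\phi_t=(\epsilon_t,g_t)$, with $\epsilon_t$ a random sign and $g_t$ standard normal. Let $b_t=\epsilon_tb_t'$, with $b_t'$ independent of $\phi_t$. Then $H=I$ and $\psi^*=\mathbb Eb_t'$.

Two normal laws for $b_t'$ whose means differ by $c/\sqrt n$ give the first term. For the second, put $\pi=m/(10n)$. Compare a random sign with a variable that equals $\pi^{-1/q}$ with probability $\pi$ and is a random sign otherwise. The means differ by $\pi^{1-1/q}$. With probability at least $0.9$, the adversary has enough budget to replace every exceptional value by a random sign, which reproduces the first law. ∎
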